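# $(1+\varepsilon)$-class Classification: a Sharp Stability Theorem with a Threshold at False-Alarm Rate $1-\varepsilon$

Claude

*Autonomous unpublished manuscript*

## Abstract

Without known anomalies, an exact continuous minimizer of the energy-based $(1+\varepsilon)$-class loss is known to be an increasing function of the normal density. We extend this guarantee to approximate minimizers and to the full loss with known anomalies. Suppose a score with excess loss $R$ is thresholded at a false-alarm rate $\alpha\le 1-\varepsilon$. Then no detector can lower that rate by more than $2\sqrt{\alpha R(1+\varepsilon)/(1-\varepsilon)}$ without accepting more volume or more known anomalies. The bound does not depend on the distributions, the dimension or the volume of the feature space. Its constant is optimal, and no distribution-free bound that vanishes with $R$ exists for any $\alpha>1-\varepsilon$.

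## 1. Introduction

An anomaly detector has to accept most normal data and reject as much of everything else as it can. Often a few kinds of anomalies have been observed, while others have not. A good detector then balances three quantities: its false-alarm rate, the fraction of known anomalies it accepts, and the volume it accepts. The last one measures its exposure to unseen anomalies.

Borisyak et al. (2019) introduced $(1+\varepsilon)$-class classification, or OPE, for this setting. Their brute-force method adds uniformly distributed negative examples to the cross-entropy loss. Their energy-based method, EOPE, adds a log-partition function with weight $1-\varepsilon$ instead. Their Theorem 1 concerns EOPE without known anomalies. It states that, for a continuous density with open support, any continuous minimizer is a strictly increasing function of the density, and tends to $-\infty$ as the density tends to zero.

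Training, however, returns only an approximate minimizer, and the method is meant to be used with known anomalies. The theorem covers neither situation. It also treats all values of $\varepsilon$ alike, so it does not indicate how to choose one.

**Contribution** &emsp; We prove that a small excess EOPE loss forces a nearly optimal balance of the three quantities above, simultaneously at all false-alarm rates up to $1-\varepsilon$ (Theorem 2). We show that both the constant and the threshold are sharp (Theorem 3). More precisely, we determine the least excess loss compatible with any given detection error. We do so exactly when there are no known anomalies, and within a factor of $3.32$ in general. We also identify the minimizer without continuity assumptions (Theorem 1) and give a guarantee for inexact sampling (Proposition 1).

**Notation** &emsp; Let $(\mathcal X,\mu)$ be a $\sigma$-finite measure space. We call $\mu$ volume, and integrals over $\mathcal X$ are taken with respect to it. The normal class and the known anomalies have densities $p(x)=P(x\mid\mathcal C^+)$ and $q(x)=P(x\mid\mathcal C^-)$, laws $P_\pm$ and expectations $\mathbb E_\pm$. Throughout,

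$$0<\varepsilon<1,\qquad \lambda=1-\varepsilon,\qquad \gamma\ge0 .$$

A *score* is a measurable $g:\mathcal X\to[-\infty,\infty)$ with $0<Z(g)=\int e^g<\infty$. We write $u=e^g$, $f=u/(1+u)$, $w=1-f$ and $P_g=u/Z(g)$. The EOPE loss, with the original factor $\frac12$ omitted, is

$$L(g)=\mathbb E_+\log(1+e^{-g})+\gamma\,\mathbb E_-\log(1+e^{g})+\lambda\log Z(g). \tag{1}$$

The one-class case is $\gamma=0$. For a score of finite loss, the *excess loss* is $R(g)=L(g)-\inf L$.

A measurable set $A$ is an *acceptance region* of $g$ at threshold $t\in\mathbb R$ if $\{g>t\}\subseteq A\subseteq\{g\ge t\}$. Its volume is at most $e^{-t}Z(g)$, hence finite. A *competitor* of $A$ is a randomized acceptance rule $\phi:\mathcal X\to[0,1]$ with

$$\int\phi\le\mu(A),\qquad \gamma\,\mathbb E_-\phi\le\gamma\,P_-(A).$$

Set

$$\alpha(A)=P_+(A^c),\qquad \beta(A)=\inf\{\mathbb E_+(1-\phi):\ \phi\text{ is a competitor of }A\}.$$

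Thus $\alpha(A)-\beta(A)\ge0$ is the avoidable part of the false-alarm rate. For $\gamma=0$, it vanishes exactly when $A$ carries the largest probability possible for its volume.

## 2. One plus epsilon solutions

### 2.1 The minimizer with known negative samples

The first-order condition for Equation 1 is a quadratic equation in $u$. It describes the minimizer whenever the loss is not identically infinite.

**Theorem 1** *Some score has finite loss if and only if $\mathbb E_+\log^+(1/p)<\infty$. In that case $L$ has a minimizer $g^*=\log u^*$, unique up to null sets. Here $u^*$ is the nonnegative root of*

$$\tau\,u(1+u)+\gamma\,q\,u=p \tag{2}$$

*at $\tau=\tau^*$, the only positive number for which this root satisfies $\tau\int u=\lambda$.* ∎

For $\gamma=0$ this gives

$$g^*=s(p),\qquad s(y)=\log\frac{\sqrt{1+4y/\tau^*}-1}{2}. \tag{3}$$

The function $s$ is continuous and strictly increasing on $(0,\infty)$, and $s(y)\to-\infty$ as $y\to0$. This recovers the theorem of Borisyak et al. and adds existence and uniqueness.

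### 2.2 Approximate minimizers

For $0\le\beta<\alpha\le1$, let $I=[(\alpha+\beta-1)_+,\ \beta]$ and define

$$\psi(\alpha,\beta)=\min_{n\in I}\psi_n,\qquad 
\psi_n=\frac{(\lambda-n)_+}{2-\lambda-n}\cdot\frac{(\alpha-\beta)^2}{2(\alpha+\beta-2n)}. \tag{4}$$

This function is continuous, and it is positive exactly when $\beta<\lambda$. Our main result says that *every score with small excess loss is a nearly optimal detector at all false-alarm rates up to $1-\varepsilon$*.

**Theorem 2** *Let $\gamma\ge0$, let $g$ have finite loss, and let $A$ be an acceptance region of $g$ at threshold $t$. Write $\alpha=\alpha(A)$ and $\beta=\beta(A)$. If $\beta<\alpha$, then*

$$R(g)\ \ge\ \max\left\{\psi(\alpha,\beta),\ \ \frac1{1+2e^t}\cdot\frac{(\alpha-\beta)^2}{2(\alpha+\beta)}\right\}. \tag{5}$$

*In particular, whenever $\alpha\le1-\varepsilon$,*

$$\alpha-\beta\ \le\ 2\sqrt{\frac{1+\varepsilon}{1-\varepsilon}\;\alpha\,R(g)}. \tag{6}$$

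∎

The second term of Inequality 5 shows that every acceptance region of $g^*$ has $\alpha=\beta$. This is the form the one-class property takes when known anomalies are present.

The idea of the proof is that a better competitor tells us where to raise the score and where to lower it. The change can be made without increasing either of the last two terms of Equation 1. The resulting gain in the first term is small if the classifier is saturated near the threshold, that is, if $w\approx0$ there. However, adding the best constant to $g$ preserves its acceptance regions and ensures $\mathbb E_+w\ge1-\varepsilon$. This limits saturation on the lowest-scored fraction $1-\varepsilon$ of the normal data. Appendix B proves Theorems 1 and 2.

### 2.3 Sharpness

Fix $\varepsilon$ and $\gamma$. Let $\Psi_\gamma(\alpha,\beta)$ be the infimum of $R(g)$ over all spaces, densities and scores that have an acceptance region with $\alpha(A)=\alpha$ and $\beta(A)=\beta$. It is the largest function that could replace $\psi$ in Theorem 2.

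**Theorem 3** *For all $\gamma\ge0$ and $0\le\beta<\alpha\le1$,*

$$\psi(\alpha,\beta)\ \le\ \Psi_\gamma(\alpha,\beta)\ \le\ 8(\sqrt2-1)\,\psi(\alpha,\beta).$$

*For fixed $\alpha\in(0,1-\varepsilon]$, the ratio $\Psi_\gamma/\psi$ tends to $1$ as $\beta\uparrow\alpha$. Moreover, $\Psi_0$ is given exactly by the finite-dimensional formula in Equation 12, and is approached by step densities on the line with at most four values.* ∎

Two consequences follow.

- For $\alpha\le\min(1-\varepsilon,\frac12)$, the minimum in Equation 4 is attained at $n=0$. The constant in Inequality 6 is therefore optimal at every such level, for every $\varepsilon$ and $\gamma$.
- We have $\Psi_\gamma(\alpha,\beta)=0$ exactly when $\beta\ge1-\varepsilon$. Along any sequence of problems with $R\to0$ and $\alpha$ fixed, $\liminf\beta\ge\min(\alpha,1-\varepsilon)$, and equality can occur.

The worst-case densities put some mass at very low density, where it accounts for part of $\mathbb E_+w$. The score then misorders two cells of equal volume. Appendix C contains the proof.

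Ties in the score play no role in these examples. Replacing $g$ by $g+\eta\mathbf 1_A$ makes $A$ a strict superlevel set and raises the loss by at most $(\gamma+\lambda)\eta$.

## 3. Implementation details

Theorems 2 and 3 give a rule for choosing the hyper-parameter: *a distribution-free guarantee at false-alarm rate $\alpha$ is available exactly when $\varepsilon\le1-\alpha$*. The value $\varepsilon=0.95$ used by Borisyak et al. covers rates up to $5\%$.

Their algorithm estimates the gradient of $\log Z$ with an approximate sampler, and they argue informally that the solution tolerates sampling errors. This can be quantified. If the sampler has density $S$, the expected gradient with respect to the model parameters is $\int\Delta\,\nabla g$, where

$$\Delta=\gamma\,qf+\lambda S-pw .$$

For an unrestricted model, stationarity means $\Delta=0$.

**Proposition 1** *In the setting of Theorem 2, with $\beta<\alpha$, every probability density $S$ satisfies*

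$$\frac{\lambda-\beta-\|\Delta\|_1}{1-\beta}\,(\alpha-\beta)\ \le\ \|\Delta\|_1+\lambda\|S-P_g\|_1 .$$

*In particular, if $\Delta=0$ and $\alpha\le\lambda/2$, then $\alpha-\beta\le2\|S-P_g\|_1$.* ∎

The proof is in Appendix B. The small additional $l_2$ penalty used in their experiments is not covered.

## 4. Relation to other methods

Comparing an acceptance region with the best region of the same size is the basis of minimum volume sets (Scott and Nowak, 2006) and mass-volume curves (Clémençon and Thomas, 2018). For $\gamma=0$, Inequality 6 bounds the distance to the optimal mass-volume curve along the mass axis. The search for the best function relating a surrogate excess loss to a target error follows Bartlett et al. (2006).

Steinwart et al. (2005) reduce the estimation of one density level set to classification against a reference measure. Lau et al. (2025) include known anomalies in this reduction and prove learning rates at a fixed level under noise and smoothness conditions. Kotłowski et al. (2011) and Agarwal (2014) bound the excess ranking error by the square root of the excess logistic loss. With a uniform negative class, these ranking bounds measure volume as a fraction of the whole domain, so they say little when the normal data occupy a tiny part of it. Proposition 3 below shows that no fixed classification loss of this type admits an analogue of Inequality 6.

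Menon and Williamson (2018) construct losses whose minimizers estimate the density only in its low tail, with control of the quantile where that tail ends. Their work and the $\nu$-property of the one-class SVM (Schölkopf et al., 2000) are the closest precedents for the role of $1-\varepsilon$. Our bound $\mathbb E_+w\ge1-\varepsilon$ is a smooth version of that property.

For maximum likelihood without known anomalies, the usual plug-in argument and Pinsker's inequality give $\alpha-\beta\le\|p-P_g\|_1\le\sqrt{2\,\mathrm{KL}(p\|P_g)}$ at every level. This does not carry over to EOPE, where in general $P_{g^*}\ne p$.

Moving energy between regions while controlling $Z$ is the idea of the original proof of Borisyak et al., who apply it to two small balls. Our Lemma 1 is a global, quantitative exchange that also controls the known-anomaly term. Appendix C uses two standard devices: the linearization of $\log Z$ (see Barthelmé and Chopin, 2015) and the Bregman form of the excess loss (see Reid and Williamson, 2011).

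## 5. Examples

The failure above $1-\varepsilon$ already occurs for Gaussian data in high dimension.

**Proposition 2** *Let $\gamma=0$, let $p$ be the standard Gaussian density on $\mathbb R^N$, and fix $1-\varepsilon<\beta<\alpha<1$. There is $c>0$ such that, for all large $N$, some score with $R(g)\le e^{-c\sqrt N}$ has an acceptance region with $\alpha(A)=\alpha$ and $\beta(A)\le\beta$.* ∎

For classification against uniform noise, the failure occurs at every level. The next statement covers one-class brute-force OPE and the hinge loss with fixed class weights.

**Proposition 3** *Let $\ell_+,\ell_-:\mathbb R\to\mathbb R$ be bounded below, with $\ell_+$ nonincreasing and $\ell_-$ nondecreasing. On $[0,1]$, consider the loss $\mathbb E_+\ell_+(g)+\int\ell_-(g)$, with no known anomalies. For any $0\le\beta<\alpha\le1$, there are densities and scores with arbitrarily small excess loss that have an acceptance region with $\alpha(A)=\alpha$ and $\beta(A)=\beta$.* ∎

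EOPE was derived as a computational approximation of brute-force OPE. By Theorem 2 and Proposition 3, it has a guarantee that brute-force OPE lacks. Both constructions are given in Appendix A.

## 6. Conclusion

The one-class property of EOPE extends to approximate minimizers and to training with known anomalies. It is stable, uniformly over all distributions, precisely at false-alarm rates up to $1-\varepsilon$. The results concern the population loss, so a finite-sample guarantee for a particular model also requires a bound on its excess loss. We leave open whether $\Psi_\gamma=\Psi_0$ for $\gamma>0$.

## Appendix A.

This appendix constructs the examples of Section 5.

**Proof of Proposition 2.** Define $y_r$ by $P_+(p\le y_r)=r$. By the central limit theorem for $\|x\|^2$, the quantity $N^{-1/2}\log(y_{r'}/y_r)$ has a positive limit whenever $0<r<r'<1$. Fix $\lambda<r_1<r_2<r_3<\beta$.

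Theorem 1 gives

$$\lambda=\mathbb E_+\frac1{1+u^*}\ge\frac{r_1}{1+e^{s(y_{r_1})}},$$

so $e^{s(y_{r_1})}\ge r_1/\lambda-1>0$. Since $u^*(1+u^*)$ is proportional to $p$, it follows that $t=s(y_{r_2})\ge c\sqrt N$ for some $c>0$ and all large $N$.

Put $g=\min(g^*,t)$. This does not increase $Z$, so $R(g)\le\log(1+e^{-t})\le e^{-t}$. Let $A$ be a sector of the ball $B=\{p\ge y_{r_2}\}$ containing the fraction $(1-\alpha)/(1-r_2)$ of its volume. Then $A$ is an acceptance region at threshold $t$, and $\alpha(A)=\alpha$ by symmetry.

Finally, $\mu(B)\ge(r_3-r_2)/y_{r_3}$, while $\mu\{p\ge y_\beta\}\le1/y_\beta$. Since $y_\beta/y_{r_3}\to\infty$, the indicator of $\{p\ge y_\beta\}$ is a competitor of $A$ for large $N$. Its false-alarm rate is $\beta$. ∎

**Proof of Proposition 3.** Take $t>0$ and $0<\eta<\frac12$. Let $P_+$ be uniform on $[0,\eta]$, and let

$$A=[0,(1-\alpha)\eta]\ \cup\ (\eta,(1+\alpha-\beta)\eta].$$

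Then $\alpha(A)=\alpha$. Also $\mu(A)=(1-\beta)\eta$, so $\beta(A)=\beta$. Set $g=t+1$ on $A$, $g=t$ on the rest of $[0,2\eta]$, and $g=-t$ elsewhere. Its loss is at most

$$\ell_+(t)+2\eta\,\ell_-(t+1)+(1-2\eta)\,\ell_-(-t).$$

Every score has loss at least $\inf\ell_++\inf\ell_-$. Let $\eta\to0$ and then $t\to\infty$. ∎

## Appendix B.

We prove Theorem 1 first. Theorem 2 and Proposition 1 are then derived from two lemmas.

**Proof of Theorem 1.** If $\mathbb E_+\log^+(1/p)<\infty$, then $g=\log\min(p,1)$ has finite loss. Conversely, suppose $L(g)<\infty$. On $\{p>0\}$ we have $\log^+(1/p)\le\log(1+1/u)+u/p$, and the right side is $P_+$-integrable.

In terms of $v=\tau u$, Equation 2 reads $v+v(v+\gamma q)/\tau=p$. Where $p>0$, its root increases continuously and strictly from $0$ to $p$ as $\tau$ runs over $(0,\infty)$. Where $p=0$, the root is $0$. By dominated convergence, exactly one $\tau^*$ gives $\int v=\lambda$.

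Let $F(g)=p\log(1+e^{-g})+\gamma q\log(1+e^g)\ge0$, with $0\cdot\infty=0$. Take a score $g$ of finite loss and put $c=\log(Z(g)/Z(g^*))$. Where $p>0$, the function $F$ is strictly convex, and Equation 2 gives $F'(g^*)=-\tau^*u^*$. There we also have $g-g^*\le c-1+e^{-c}u/u^*$. Therefore

$$F(g)+\tau^*\left[(c-1)u^*+e^{-c}u\right]\ \ge\ F(g^*).$$

This also holds where $p=0$, since there $u^*=F(g^*)=0$. The second term on the left integrates to $\lambda c$, which gives $L(g)\ge L(g^*)$. Equality forces, almost everywhere, $g=g^*$ on $\{p>0\}$ and $u=0$ on $\{p=0\}$. ∎

For the two lemmas, fix a score $g$ of finite loss, an acceptance region $A$ at threshold $t$, and a competitor $\phi$. Let $\alpha=\alpha(A)$. For now, $\beta$ denotes $\mathbb E_+(1-\phi)$, and we assume $\beta<\alpha$.

Put $\xi=\phi-\mathbf 1_A$. Its positive and negative parts are $\xi_+=\phi\mathbf 1_{A^c}$ and $\xi_-=(1-\phi)\mathbf 1_A$. Define

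$$n=\mathbb E_+[(1-\phi)\mathbf 1_{A^c}],\qquad m_+=\mathbb E_+\xi_+=\alpha-n,\qquad m_-=\mathbb E_+\xi_-=\beta-n .$$

Since $n\ge0$ and $0\le m_-\le1-\alpha$, we have $n\in I$. Write

$$\delta=m_+-m_-=\alpha-\beta,\qquad M=m_++m_-,\qquad \theta=\frac{\mathbb E_+[\xi_+w]}{m_+}.$$

Finite loss implies $w<1$ almost surely under $P_+$. Hence

$$\frac1{1+e^t}\le\theta<1,\qquad\text{and}\qquad w\le\theta\ \text{ on }A. \tag{7}$$

Moreover, $\xi u\le\xi e^t$ and $\xi f\le\xi e^t/(1+e^t)$ pointwise. As $\phi$ is a competitor,

$$\int\xi\le0,\qquad\int\xi u\le0,\qquad\gamma\,\mathbb E_-\xi\le0,\qquad\gamma\,\mathbb E_-[\xi f]\le0. \tag{8}$$

**Lemma 1** *We have $R(g)\ge\dfrac{\theta}{2-\theta}\cdot\dfrac{\delta^2}{2M}$.* ∎

**Proof.** Put $b=\delta/(M(2-\theta))\in(0,1)$ and $a=b(1-\theta)$. Define $g'=\log u'$ by

$$1+u'=(1+u)(1+a\xi).$$

Outside $A$ we have $u'\ge u$. On $A$ we have $f\ge1-\theta$, so $u'=u(1+a\xi/f)\ge(1-b)u$. Thus $u'\ge0$ and $Z(g')>0$. By Inequalities 8,

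$$Z(g')-Z(g)=a\int\xi(1+u)\le0,\qquad \gamma\,\mathbb E_-\log\frac{1+u'}{1+u}\le a\gamma\,\mathbb E_-\xi\le0 .$$

So $g'$ is a score, and the last two terms of Equation 1 have not increased. Consequently $R(g)\ge\mathbb E_+G(\xi,w)$, where

$$G(\xi,w)=\log\left(1-\frac w{1+a\xi}\right)-\log(1-w)=\log\left(1+\frac{a\xi}{1-w}\right)-\log(1+a\xi).$$

The first expression shows that $G$ is concave in $\xi$ on $\{1+a\xi>w\}$, and $G(0,w)=0$. Thus $G(\xi,w)\ge\xi_+G(1,w)$ outside $A$, and $G(\xi,w)\ge\xi_-G(-1,w)$ on $A$.

The second expression shows that $G(1,w)$ is convex in $w$, and that $G(-1,w)$ is decreasing for $w\le\theta$. Jensen's inequality outside $A$ and Inequality 7 on $A$ give

$$R(g)\ge m_+G(1,\theta)+m_-G(-1,\theta)
=m_+\log\frac{1+b}{1+a}+m_-\log\frac{1-b}{1-a}
=\int_a^b\frac{\delta-Mz}{1-z^2}\,dz .$$

The numerator is nonnegative because $b\le\delta/M$. Dropping the denominator yields

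$$R(g)\ge\theta b\delta-\tfrac12Mb^2\theta(2-\theta)=\frac\theta{2-\theta}\cdot\frac{\delta^2}{2M}.$$

∎

**Lemma 2** *We have $\theta\ge(\mathbb E_+w-n)/(1-n)$.* ∎

**Proof.** Split $1=\mathbf 1_A+\xi_++(1-\phi)\mathbf 1_{A^c}$. Inequality 7 and the definition of $\theta$ give

$$\mathbb E_+w\le\theta(1-\alpha)+\theta m_++n=\theta(1-n)+n .$$

∎

**Proof of Theorem 2.** Both terms in Inequality 5 are continuous in $\beta$. It therefore suffices to prove it for each competitor with $\beta<\alpha$, and then let $\beta$ tend to $\beta(A)$. The second term follows from Lemma 1, Inequality 7 and $M\le\alpha+\beta$.

For the first term, consider the finite convex function $c\mapsto L(g+c)$. Its derivative is $\lambda-\mathbb E_+w+\gamma\,\mathbb E_-f$, with $w$ and $f$ computed from $g+c$. This derivative tends to $-\varepsilon$ as $c\to-\infty$, and to a limit of at least $\lambda$ as $c\to\infty$. So a minimizing $c$ exists, and $\mathbb E_+w\ge\lambda$ there.

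Replace $g$ by $g+c$ and $t$ by $t+c$. This leaves $A$, $\phi$ and $n$ unchanged and does not increase $R$. Lemma 2 now gives

$$\theta\ge\frac{(\lambda-n)_+}{1-n},\qquad\text{hence}\qquad\frac\theta{2-\theta}\ge\frac{(\lambda-n)_+}{2-\lambda-n}.$$

Since $M=\alpha+\beta-2n$, Lemma 1 gives $R(g)\ge\psi_n\ge\psi(\alpha,\beta)$.

Finally, let $\beta<\alpha\le\lambda$. The derivative of $(\lambda-n)/(\alpha+\beta-2n)$ has the sign of $2\lambda-\alpha-\beta>0$. Hence $\psi_n$ is increasing on $[0,\beta]$, and

$$R(g)\ge\frac\lambda{2-\lambda}\cdot\frac{(\alpha-\beta)^2}{2(\alpha+\beta)}\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{(\alpha-\beta)^2}{4\alpha}.$$

This is Inequality 6, which is trivial when $\alpha=\beta$. ∎

**Proof of Proposition 1.** Fix a competitor as before. Inequality 7 gives $\theta\delta\le\int pw\xi$. Substituting $pw=\gamma qf+\lambda P_g+\lambda(S-P_g)-\Delta$ and using Inequalities 8, we obtain

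$$\theta\delta\le\lambda\|S-P_g\|_1+\|\Delta\|_1 .$$

Integrating the definition of $\Delta$ gives $\mathbb E_+w\ge\lambda-\|\Delta\|_1$. The bound of Lemma 2 is decreasing in $n$, and $n\le\beta$. Hence $\theta\ge(\lambda-\|\Delta\|_1-\beta)/(1-\beta)$. Now let $\beta$ tend to $\beta(A)$. ∎

## Appendix C.

We prove Theorem 3 by computing $\Psi_0$ and then comparing it with $\psi$. Until the final proof, $\gamma=0$.

For $\tau>0$ and $y\ge0$, define

$$u_\tau(y)=\frac{\sqrt{1+4y/\tau}-1}2,\qquad v_\tau(y)=\tau u_\tau(y)=\frac y{1+u_\tau(y)},$$

$$h_\tau(y)=\min_{u\ge0}\left[y\log(1+1/u)+\tau u\right].$$

The minimum is attained at $u_\tau(y)$. The function $v_\tau$ is concave, and $v_\tau(y)/y$ decreases from the limit $1$ at $y=0$. Differentiation gives

$$\tau\,\partial_\tau h_\tau=v_\tau,\qquad h_\tau'=\log(1+1/u_\tau),\qquad h_\tau''(y)=-\frac1{y\sqrt{1+4y/\tau}}.$$

By Taylor's formula, the cost of using $u_\tau(z)$ at a point of density $y$ is

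$$D_\tau(y,z)=y\log\left(1+\frac1{u_\tau(z)}\right)+v_\tau(z)-h_\tau(y)=\int_z^y\frac{(y-r)\,dr}{r\sqrt{1+4r/\tau}}\ \in[0,\infty].$$

It is nondecreasing in $\tau$, vanishes at $z=y$, and grows as $z$ moves away from $y$. For $z>0$, its one-sided versions

$$D^+_\tau(y,z)=D_\tau(y,\min(y,z)),\qquad D^-_\tau(y,z)=D_\tau(y,\max(y,z))$$

are convex in $y$.

For a density $p$ with $\mathbb E_+\log^+(1/p)<\infty$, put

$$\Phi(\tau)=\int h_\tau(p)+\lambda\log(\lambda/\tau)-\lambda,\qquad W_p(\tau)=\int v_\tau(p).$$

Since $\lambda\log Z\le\tau Z-\lambda+\lambda\log(\lambda/\tau)$, every score satisfies

$$L(g)\le\int D_\tau\big(p,\ \tau u(1+u)\big)+\Phi(\tau),\qquad\text{with equality at }\tau=\lambda/Z(g). \tag{9}$$

In particular, $\min L=\Phi(\tau^*)$ by Theorem 1. Also $\tau\Phi'(\tau)=W_p(\tau)-\lambda$, where $W_p$ is increasing and $W_p(\tau^*)=\lambda$. Differentiation under the integral is justified by $0\le v_\tau(p)\le p$. Writing

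$$T[W](\tau)=\int_\tau^\infty\big(\lambda-W(\sigma)\big)_+\,\frac{d\sigma}\sigma,$$

we obtain

$$\Phi(\tau)-\min L\ge T[W_p](\tau),\qquad\text{with equality for }\tau\le\tau^*. \tag{10}$$

Now fix $0\le\beta<\alpha\le1$. For $n\in I$, put $m_+=\alpha-n$, $m_-=\beta-n$ and $m_0=1-\alpha-\beta+n$. For $k,z>0$, define

$$\begin{aligned}
C(\tau)&=D^+_\tau(m_+,z)+D^-_\tau(m_-,z)+\frac{m_0}k\,D^-_\tau(k,z),\\
W(\tau)&=n+v_\tau(m_+)+v_\tau(m_-)+\frac{m_0}k\,v_\tau(k).
\end{aligned} \tag{11}$$

**Lemma 3** *We have*

$$\Psi_0(\alpha,\beta)=\inf\big\{C(\tau)+T[W](\tau):\ n\in I,\ \ k,z,\tau>0,\ \ k\ge m_-\big\}. \tag{12}$$

∎

**Proof.** *Lower bound.* Let $A$ be an acceptance region of $g$ at threshold $t$, with $\alpha(A)=\alpha$ and $\beta(A)=\beta$. Then $0<\mu(A)<\infty$. By the Neyman–Pearson lemma, $\beta(A)$ is attained by a competitor $\phi$ with $\int\phi=\mu(A)$ that equals $1$ above some density cutoff and $0$ below it.

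In the notation of Appendix B, the weights $\xi_+$, $\xi_-$, $\phi\mathbf 1_A$ and $(1-\phi)\mathbf 1_{A^c}$ sum to one. Their $P_+$-masses are $m_+$, $m_-$, $m_0$ and $n$. The first two have the same finite, positive volume. Multiplying $\mu$ by a constant changes none of $R$, $\alpha$ and $\beta$, so we may take this volume to be $1$.

If $m_0>0$, let $k=m_0/\int\phi\mathbf 1_A$. Then $k$ is an average of densities at or above the cutoff, and $m_-$ is an average of densities at or below it. Hence $k\ge m_-$. If $m_0=0$, choose any admissible $k$.

Take $\tau=\lambda/Z(g)$ and $z=\tau e^t(1+e^t)$. The integrand in Equation 9 is at least $D^+_\tau(p,z)$ outside $A$, and at least $D^-_\tau(p,z)$ on $A$. Jensen's inequality for the first three weights shows that its integral is at least $C(\tau)$.

Jensen's inequality for the concave function $v_\sigma$, together with $v_\sigma(p)\le p$ for the fourth weight, gives $W_p\le W$. Equations 9 and 10 now yield $R(g)\ge C(\tau)+T[W](\tau)$.

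*Upper bound.* Fix admissible $n,k,z,\tau$, and let $0<\eta\le\min(m_+,k,z)$. Let $\mathcal X$ consist of four disjoint intervals, omitting any of length zero:

| interval | $J_+$ | $J_-$ | $J_0$ | $J_\eta$ |
|---|---|---|---|---|
| length | $1$ | $1$ | $m_0/k$ | $n/\eta$ |
| density $p$ | $m_+$ | $m_-$ | $k$ | $\eta$ |

The set $A=J_-\cup J_0$ has $\alpha(A)=m_++n=\alpha$. The set $J_+\cup J_0$ has the same volume and carries the highest densities, so $\beta(A)=m_-+n=\beta$.

Let $\tau'=\min(\tau,\tau^*)$. Define $g=\log u_{\tau'}(\max(p,z))$ on $A$ and $g=\log u_{\tau'}(\min(p,z))$ outside $A$. Then $A$ is an acceptance region at threshold $\log u_{\tau'}(z)$. Equations 9 and 10 give

$$R(g)\le C(\tau')+T[W_p](\tau')\le C(\tau)+T[W_p](\tau).$$

The last step uses that $C$ is nondecreasing and that $T[W_p]$ vanishes on $[\tau^*,\infty)$. As $\eta\downarrow0$, we have $W_p\uparrow W$. So $T[W_p](\tau)\to T[W](\tau)$ by dominated convergence. ∎

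**Lemma 4** *For $n\in I$, let $\rho=(\alpha-\beta)/(\alpha+\beta-2n)\in(0,1]$. Then $\Psi_0(\alpha,\beta)\le K(\rho)\,\psi_n$, where*

$$K(\rho)=4\sqrt{1+\rho}\ \frac{2-\sqrt{1+\rho}-\sqrt{1-\rho}}{\rho^2}.$$

∎

**Proof.** Let $\bar m=(m_++m_-)/2$, so that $m_\pm=\bar m(1\pm\rho)$. Choose $k=z=\bar m$ in Equation 11. Then

$$C(\tau)=\int_{m_-}^{m_+}\frac{\min(r-m_-,\ m_+-r)}{r\sqrt{1+4r/\tau}}\,dr .$$

If $n\ge\lambda$, then $T[W]\equiv0$, and $C(\tau)\to0$ as $\tau\to0$ by dominated convergence. So $\Psi_0=0$, as required.

If $n<\lambda$, put $\theta_0=(\lambda-n)/(1-n)\in(0,1)$ and choose $\tau$ with $v_\tau(m_+)/m_+=\theta_0$. Since $v_\tau(y)/y$ is decreasing, $W(\tau)\ge n+\theta_0(1-n)=\lambda$. Hence $T[W](\tau)=0$. Set

$$\kappa=\frac1{\sqrt{1+4m_+/\tau}}=\frac{\theta_0}{2-\theta_0}=\frac{\lambda-n}{2-\lambda-n}.$$

For $0<r\le m_+$, we have $(1+4r/\tau)^{-1/2}\le\kappa\sqrt{m_+/r}$. Since $r^{-3/2}$ is the second derivative of $-4\sqrt r$,

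$$C(\tau)\le4\kappa\sqrt{m_+}\left(2\sqrt{\bar m}-\sqrt{m_+}-\sqrt{m_-}\right)=K(\rho)\,\kappa\rho^2\bar m=K(\rho)\,\psi_n .$$

Lemma 3 completes the proof. ∎

**Proof of Theorem 3.** Theorem 2 gives $\psi\le\Psi_\gamma$.

We also have $\Psi_\gamma\le\Psi_0$. Indeed, append to any one-class example a cell of unit volume that carries all of $P_-$, and set $p=0$ and $g=-\infty$ there. This changes none of $L(g)$, $\min L$, $\alpha(A)$ and $\beta(A)$.

The series $2-\sqrt{1+\rho}-\sqrt{1-\rho}=\rho^2/4+5\rho^4/64+\cdots$ has nonnegative coefficients. Hence $K$ increases from $K(0+)=1$ to $K(1)=8(\sqrt2-1)$. Applying Lemma 4 at a minimizing $n$ gives the upper bound.

If $\alpha\le\lambda$, then $\psi_n$ is increasing, as shown in Appendix B, so the minimizing $n$ is $(\alpha+\beta-1)_+$. For this choice,

$$\rho=\frac{\alpha-\beta}{\min(\alpha+\beta,\ 2-\alpha-\beta)}\longrightarrow0\qquad\text{as }\beta\uparrow\alpha,$$

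and therefore $\Psi_\gamma/\psi\to1$. The assertions about $\Psi_0$ are Lemma 3 and the construction in its proof. ∎
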